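\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\begin{document}
\begin{frontmatter}

\title{Optimal coverage accuracy of multivariate two-sample extended empirical likelihood for categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Tsao (2013) studied the second order accuracy of the two-sample extended empirical likelihood under Cram\'er's condition, which excludes discrete data. We find the limit of its accuracy for populations with $d+1\geq3$ categories and samples of comparable sizes totalling $N$. Over all such allocations and all expansion factors whose data-dependent part is $O(N^{-1})$, the least root mean square coverage error on a ball of populations has exact order $(\log N)^{d/4}N^{-(d+1)/2}$. Second order accuracy in this sense is therefore possible if and only if $d\geq4$. The optimal order is attained when the sample sizes differ by a large multiple of $(N\log N)^{1/2}$, whereas equal sizes give an error of order at least $N^{-(d+1)/4}$. The upper bound holds for all nondegenerate finite supports in $\mathbb Z^d$, $d\geq 2$. For these, the same allocation gives the Bartlett corrected region a coverage error of $o(N^{-1})$ uniformly on the ball.
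\end{abstract}

\end{frontmatter}

\section{Introduction}

The empirical likelihood of Owen (1988, 1990) yields confidence regions for the difference of two mean vectors without a parametric model. Building on DiCiccio et al. (1991), Jing (1995) and Liu et al. (2008) obtained a Bartlett corrected empirical likelihood (BEL) with coverage error $O(N^{-2})$, where $N$ is the total sample size. Wu and Tsao (2013) pursue the same order by enlarging the contours of the original empirical likelihood (OEL) through the composite similarity mapping of Tsao and Wu (2013). Their extended empirical likelihood (EEL) leaves two things to the statistician: the expansion factor, and the division of the sample between the two populations. All these second order results assume Cram\'er's condition, which fails for counts, ratings and categories.

For such data a lattice term can hide the $N^{-1}$ term that the corrections remove (Frydenberg and Jensen, 1989). The general bounds for the chi-square approximation to the squared norm of a standardized sum in $\mathbb R^d$ are $O(N^{-d/(d+1)})$ (Esseen, 1945) and, for $d\geq5$, $O(N^{-1})$ (G\"otze and Zaitsev, 2014). Neither is small enough to detect a Bartlett correction. The closest earlier work is that of Decrouez and Hall (2013, 2014). They showed that the lattice term for a scalar sum of two means is of smaller order than the skewness term if the ratio of the sample sizes tends to an irrational number, or slowly to a rational one. The idea of smoothing by unequal sample sizes is theirs; see also Klartag and Sodin (2012) on weighted sums.

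In this paper, we determine how much the two choices can achieve in dimension $d\geq2$. For categorical data, we prove that the root mean square coverage error is at least of order $(\log N)^{d/4}N^{-(d+1)/2}$ for every allocation with bounded ratio and every expansion factor whose data-dependent part is $O(N^{-1})$. We then attain this order, including the logarithm, with slightly unequal samples. Thus the $O(N^{-2})$ rate is out of reach for $d=2,3$ and can be surpassed for $d\geq4$. The exponent is twice the best that equal samples allow. The upper bounds, which include one that is uniform over the populations considered, hold for all nondegenerate finite supports in $\mathbb Z^d$. They adapt the lattice point methods of Kendall (1948) and Hlawka (1950) to a convex region whose shape changes with the data.

\section{Two-sample empirical likelihood for discrete data}

Consider independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from random vectors $X,Y\in\mathbb R^d$, $d\geq2$, with covariance matrices $\Sigma_x,\Sigma_y$. Write $\theta_0=EY-EX$, $\hat\theta=\bar Y-\bar X$ and
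\[
N=m+n,\quad f_m=N/m,\quad f_n=N/n,\quad \eps=N^{-1/2},\quad \Lambda=\eps(m-n).
\]
We assume $1\leq m/n\leq C_0$ throughout. Our results use the following conditions.
\vspace{0.1in}

\noindent{\em D1.} $X$ and $Y$ have finite supports in $\mathbb Z^d$, neither contained in a hyperplane.

\noindent{\em D2.} Both supports equal $\{0,e_1,\dots,e_d\}$, where the $e_i$ are the unit vectors.

\noindent{\em D3.} $A_0(\log N)^{1/2}\leq\Lambda\leq N^{1/4}$, where $A_0$ is a sufficiently large constant.
\vspace{0.1in}

\noindent Condition (D2) is the case of (D1) in which two distributions on $d+1$ categories are compared. Under (D1), let the supports be $\{a_0,\dots,a_{\kappa_1}\}$ and $\{a'_0,\dots,a'_{\kappa_2}\}$, and put $\kappa=\kappa_1+\kappa_2$. A pair of populations is described by the vector $\omega=(p_1,\dots,p_{\kappa_1},q_1,\dots,q_{\kappa_2})$ of probabilities of the points with nonzero index, and $\hat\omega$ is its sample version. Fix a closed ball $K\subset\mathbb R^\kappa$ and a larger concentric closed ball $K^+$ on which all cell probabilities are positive. Fix $\alpha\in(0,1)$, and let $c_\alpha$ be the $1-\alpha$ quantile of the $\chi^2_d$ distribution function $F_d$. Constants, including $A_0$, may depend on these fixed quantities and on the bounds assumed for a region, but not on $m$ and $n$. We always take $N$ sufficiently large.

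The OEL log-likelihood ratio is
\[
l(\theta)=-2\max\Big\{\sum_i\log(mv_i)+\sum_j\log(nv'_j):\ \sum_jv'_jY_j-\sum_iv_iX_i=\theta\Big\},
\]
where $v$ and $v'$ range over probability vectors. Lemma 1 below describes it near $\hat\theta$. All proofs are in the Appendix.
\vspace{0.15in}

\noindent\textbf{Lemma 1.} \emph{The function $l$ is convex. Under (D1), for $\hat\omega\in K^+$ and $\Delta$ in a fixed neighbourhood of zero,
$l(\hat\theta-\Delta)=N\Delta^TW(\hat\omega,\Delta)\Delta$. Here $W$ is a smooth symmetric matrix function, also smooth in $(f_m,f_n)$, and $W(\omega,0)^{-1}=V(\omega)=f_m\Sigma_x+f_n\Sigma_y$.}
\vspace{0.15in}

Let $Z\in\mathbb Z^\kappa$ be the vector of cell counts and $u=\eps(Z-EZ)$. Let $A$ and $A'$ have columns $a_i-a_0$ and $a'_j-a'_0$, and put $D=\mathrm{diag}(f_mI_{\kappa_1},f_nI_{\kappa_2})$ and $L=(-A,A')D$. Then
\[
\hat\omega=\omega+\eps Du,\qquad \sqrt N(\hat\theta-\theta_0)=Lu .
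\]
A region $\cC$ therefore covers $\theta_0$ exactly when $Lu\in\cB=\sqrt N(\hat\theta-\cC)$. By Stirling's series and Hoeffding's inequality, the probability function of $u$ equals $\eps^\kappa g(u)$ up to an error $O(N^{-d-2})$ in total variation, where
\begin{equation}
g(u)=\varphi(u)\Big\{1+\sum_{i\geq1}\eps^iP_i(u)\Big\}\chi(u/\log N). \label{g}
\end{equation}
Here $\varphi$ is the normal density with the mean and covariance of $u$, the sum is finite, and $P_i$ is a polynomial with the parity of $i$. The function $\chi$ is a smooth even cutoff, equal to one on $|u|\leq1/2$ and zero on $|u|\geq1$. We have $g\geq0$, and all derivatives of $g$ in $(\omega,u)$ are $O(e^{-c|u|^2})$.

\section{Accuracy of the two-sample extended empirical likelihood}

The composite similarity mapping with a nondecreasing expansion factor $\gamma(N,l)$ dilates the OEL contour of level $c$ about $\hat\theta$ by $\gamma(N,c)$. The OEL, BEL and EEL regions thus all have the form
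\begin{equation}
\cC(\gamma,c)=\hat\theta+\gamma\big(\{\theta:l(\theta)\leq c\}-\hat\theta\big). \label{region}
\end{equation}
We measure $\Err(\omega)=P_\omega(\theta_0\in\cC)-(1-\alpha)$ by its supremum $\|\Err\|_\infty$ on $K$ and its root mean square $\|\Err\|_2$ over the uniform distribution on $K$.

We call a region \emph{smooth} if it is
\begin{equation}
\cC\big(1+b(\hat\omega)/(2N),\,c_\alpha\big)\quad\mbox{or}\quad\cC\big(1,\,c_\alpha\{1+b(\hat\omega)/N\}\big), \label{smooth}
\end{equation}
where $b$ and each of its derivatives are bounded on $K^+$ uniformly in $m,n$. Then $\cB=\cB(\hat\omega)$, and the formal Edgeworth approximation to the coverage is
\[
\tilde P(\omega)=\int g(u)\,1\{Lu\in\cB(\omega+\eps Du)\}\,du .
\]
Lemma 2 below gives its expansion. The second part is the familiar iteration of a correction (Beran, 1988).
\vspace{0.15in}

\noindent\textbf{Lemma 2.} \emph{Under (D1), there is a smooth function $\eta$ such that, for every smooth region and uniformly on $K$,
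\[
\tilde P(\omega)=1-\alpha+c_\alpha F_d'(c_\alpha)\{b(\omega)-\eta(\omega)\}N^{-1}+O(N^{-2}).
\]
There are smooth functions $b_1,\dots,b_{d-1}$ such that the EEL region with $b=b^*=\eta+\sum_ib_iN^{-i}$ has $\tilde P=1-\alpha+O(N^{-d-1})$.}
\vspace{0.15in}

The function $\eta$, defined by this formal expansion, is the Bartlett constant. The choice $b=0$ gives the OEL, and $b=c_\alpha$ in the first region of (\ref{smooth}) gives the first order EEL$_1$. The choice $b=\eta$ gives the second order EEL$_2$ and the BEL, with $\eta$ estimated by $\eta(\hat\omega)$. Wu and Tsao (2013) allow $b=\eta c_\alpha^{\delta(N)}$ in EEL$_2$. By Lemma 2, this generally leaves a term of order $\delta(N)/N$, so we take $\delta(N)=0$.

Our lower bound needs no smoothness. It applies to every region (\ref{region}) with
\begin{equation}
|\gamma-\gamma_0|+|c-c_\alpha|\leq C_1/N\quad\mbox{whenever }\hat\omega\in K^+, \label{class}
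\end{equation}
where $\gamma_0>0$ is any non-random number, possibly depending on $m$ and $n$. Subject to (\ref{class}), $\gamma$ and $c$ may be arbitrary functions of the data and of an auxiliary randomization. This includes all smooth regions and all non-random expansion factors. Under (D2), put
\[
\sigma(\omega)=\gamma_0\big[c_\alpha\{f_mp_1(1-p_1)+f_nq_1(1-q_1)\}\big]^{1/2},\qquad
\rho(\omega)=\frac nm\cdot\frac{1+\eps\sigma_p}{1-\eps\sigma_q},
\]
where $\sigma_p$ and $\sigma_q$ are the derivatives of $\sigma$ in $p_1$ and $q_1$. Lemma 3 below shows that the coverage oscillates wherever $\rho(\omega)$ is close to a fraction.
\vspace{0.15in}

\noindent\textbf{Lemma 3.} \emph{Assume (D2) and (\ref{class}) with $\gamma_0\in[1/2,2]$. Let $K_0$ be a closed ball in the interior of $K$ on which $p_1\neq1/2$. There are constants $c_1,C>0$ with the following property. If $\omega\in K_0$, $h$ and $h'$ are integers, $1\leq h\leq\sqrt N$, and $\nu=\sqrt N\{h\rho(\omega)-h'\}$ satisfies $|\nu|\leq\log N$, then}
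\[
\int_{|y|\leq C}|\Err(\omega+\eps Dy)|\,dy\geq c_1(h\sqrt N)^{-(d+1)/2}\big\{e^{-C\nu^2}-C(1+|\nu|)^Ch\eps\big\}.
\]

No choice of $m/n$ keeps $\rho$ away from all fractions, and this leads to Theorem 1.
\vspace{0.15in}

\noindent\textbf{Theorem 1.} \emph{Under (D2), there is $c_2>0$ such that, for all $m,n$ with $1\leq m/n\leq C_0$ and $N$ large, every region satisfying (\ref{class}) has
\begin{equation}
\|\Err\|_2\geq c_2(\log N)^{d/4}N^{-(d+1)/2}. \label{lower}
\end{equation}
If $m=n$, then $\|\Err\|_2\geq c_2N^{-(d+1)/4}$.}
\vspace{0.15in}

To see why a small imbalance helps, move one observation in each sample from one category to another. If $m=n$, then $\hat\theta$ does not change. If $m>n$, then $\sqrt N\hat\theta$ moves by a step of order $\Lambda/N$. Typical fluctuations of the counts supply about $\sqrt N$ such steps. For large $\Lambda$, these fill the gaps of order $N^{-1/2}$ between the values that equal samples would give. Theorem 2 below bounds the lattice term that remains.
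\vspace{0.15in}

\noindent\textbf{Theorem 2.} \emph{Under (D1) and (D3), for every smooth region the remainder $\mathcal E(\omega)=P_\omega(\theta_0\in\cC)-\tilde P(\omega)$ satisfies}
\begin{equation}
\|\mathcal E\|_\infty=O\big\{(\Lambda/N)^{2d/(d+1)}\big\},\qquad\|\mathcal E\|_2=O\big\{\Lambda^{d/2}N^{-(d+1)/2}\big\}. \label{upper}
\end{equation}

We call the samples \emph{slightly unequal} if $A_0\leq(m-n)/(N\log N)^{1/2}\leq2A_0$. Theorem 3 below combines the two bounds.
\vspace{0.15in}

\noindent\textbf{Theorem 3.} \emph{(i) Under (D2), with slightly unequal samples, the EEL region with $b=b^*$ has $\|\Err\|_2\asymp(\log N)^{d/4}N^{-(d+1)/2}$. Hence the order in (\ref{lower}) is exact for every $d\geq2$.}

\emph{(ii) Under (D1), with slightly unequal samples, the BEL and EEL$_2$ regions have
\[
\|\Err\|_\infty=O\big\{(N^{-2}\log N)^{d/(d+1)}\big\}=o(N^{-1}).
\]
If $d\geq4$, they have $\|\Err\|_2=O(N^{-2})$. If $d\geq5$, they have $\Err(\omega)=O(N^{-2})$ for almost every fixed $\omega\in K$.}

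\emph{(iii) Under (D2) with $d\in\{2,3\}$, take any sequence of sample sizes with $N\to\infty$ and $1\leq m/n\leq C_0$, and any non-randomized regions satisfying (\ref{class}). Then $N^2\Err(\omega)$ is unbounded for a dense set of $\omega\in K$.}

\section{Examples}

We illustrate the theorems with two examples. The rates are asymptotic, and we have not evaluated $A_0$.
\vspace{0.1in}

\noindent\textbf{Example 1:} $X$ and $Y$ each record one of three categories, so $d=2$. With $m=n$, the root mean square error of the OEL, BEL, EEL$_1$ and EEL$_2$ regions is at least of order $N^{-3/4}$. With slightly unequal samples, the BEL and EEL$_2$ regions have root mean square error of the optimal order $(\log N)^{1/2}N^{-3/2}$.
\vspace{0.1in}

\noindent\textbf{Example 2:} $X$ and $Y$ each record five yes-or-no answers, with arbitrary dependence and with all patterns possible, so $d=5$. With slightly unequal samples, the BEL and EEL$_2$ regions have error $O\{(\log N)^{5/6}N^{-5/3}\}$ throughout $K$, and $O(N^{-2})$ at almost every point of $K$.
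\vspace{0.1in}

Table 1 lists the orders for categorical data. The imbalance costs little: relative to equal samples, it changes the covariance matrix of $\hat\theta$ by a proportion $O\{(N^{-1}\log N)^{1/2}\}$.

\begin{table}[htbp]
\begin{center}
{\bf\footnotesize Table 1: Orders of the coverage error for $d+1$ categories, with $\mathcal L=\log N$}\\[0.1in]
{\footnotesize
\begin{tabular}{lccc}\hline
&$d=2$&$d=3$&$d=4$\\ \hline
Lower bound on $\|\Err\|_2$ for $m=n$&$N^{-3/4}$&$N^{-1}$&$N^{-5/4}$\\
Least $\|\Err\|_2$ over allocations and (\ref{class})&$\mathcal L^{1/2}N^{-3/2}$&$\mathcal L^{3/4}N^{-2}$&$\mathcal LN^{-5/2}$\\
Bound on $\|\Err\|_\infty$ in Theorem 3(ii)&$\mathcal L^{2/3}N^{-4/3}$&$\mathcal L^{3/4}N^{-3/2}$&$\mathcal L^{4/5}N^{-8/5}$\\ \hline
\end{tabular}}
\end{center}
\end{table}

Our bounds match for $\|\Err\|_2$ but not for $\|\Err\|_\infty$. For $d=2$, the gap between the exponents $4/3$ and $3/2$ is the same as that between the classical upper and lower bounds in the Gauss circle problem.

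\section*{Appendix: Proofs}

We write $e(x)=\exp(2\pi ix)$ and $\hat F(t)=\int F(w)e(-t\cdot w)\,dw$. The letter $k$ denotes an integer that may be taken as large as needed.

We use the stationary phase formula for convex bodies (Hlawka, 1950; Herz, 1962; H\"ormander, 1990, Section 7.7). Let $\cB$ be a smooth convex body with positive Gaussian curvature $\mathcal K$ and support function $H$. Let $w_\pm$ be its boundary points with outer normals $\pm t$. For smooth $\Gamma$ and $|t|\geq1$,
\begin{multline}
\int_\cB\Gamma(w)e(-t\cdot w)\,dw\\
=|t|^{-(d+1)/2}\Big\{\sum_\pm c_\pm\mathcal K(w_\pm)^{-1/2}\Gamma(w_\pm)e(\mp H(\pm t))+O(\|\Gamma\|_{C^{k_0}}/|t|)\Big\}, \label{herz}
\end{multline}
where $c_\pm\neq0$ and $k_0$ depend only on $d$. For $\Gamma=1$, the complete expansion gives
\begin{equation}
\hat1_\cB(t)=J(t)+\overline{J(-t)},\qquad J(t)=|t|^{-(d+1)/2}\mathsf a(t)e(-H(t)), \label{symbol}
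\end{equation}
where the derivatives of $\mathsf a$ of order $i$ are $O(|t|^{-i})$. These estimates are uniform over compact smooth families of bodies. The derivatives of $\mathsf a$ in the parameters of the family obey the same bounds.

\subsection*{A.1. Proofs of Lemmas 1 and 2}

Convexity holds because $l$ is the minimum of a convex function under a linear constraint. The optimal weights are equal on tied observations. Thus $l(\hat\theta-\Delta)/(2N)$ is the minimum of $f_m^{-1}\mathrm{KL}(\hat p,p)+f_n^{-1}\mathrm{KL}(\hat q,q)$ subject to $(-A,A')(\hat\omega-(p,q))=\Delta$, where KL is the Kullback--Leibler divergence. The objective is smooth and strictly convex, with a nondegenerate minimum of zero at $\hat\omega$. By the implicit function theorem, the constrained minimum is smooth near $\Delta=0$, with quadratic part $\Delta^TV^{-1}\Delta/2$. Taylor's formula gives Lemma 1.

It follows that, for a smooth region, $\cB(\omega)$ is given inside a fixed ball by
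\begin{equation}
|M(\omega,\eps w,\eps^2)w|\leq1,\qquad M(\omega,0,0)=\{c_\alpha V(\omega)\}^{-1/2}, \label{morse}
\end{equation}
where the matrix function $M$ has bounded derivatives. So $\cB(\omega)$ is the image of the unit ball under a diffeomorphism $\beta(\omega,\cdot)$ that is smooth in $\omega$. It has positive curvature, and its support function satisfies
\begin{equation}
H(\omega,t)=\{c_\alpha t^TV(\omega)t\}^{1/2}+O(\eps), \label{H}
\end{equation}
together with all derivatives, for $|t|\asymp1$.

For Lemma 2, treat $\eps$ as a free variable, holding $f_m$, $f_n$, $b$ and the cutoff fixed. In $\tilde P$, take as new coordinates $M(\omega+\eps Du,\eps Lu,\eps^2)Lu$ and the projection of $u$ on $\ker L$. This is a smooth change of variables, because $Lu$ is bounded and $\eps|u|=o(1)$ on the domain. The new domain is a fixed cylinder, and the $\eps$-derivatives of the integrand have Gaussian bounds. Hence $\tilde P$ has a Taylor expansion in $\eps$ to every order, with coefficients smooth in $\omega$. The cutoff affects them by $O(N^{-k})$. The substitution $(\eps,u)\mapsto(-\eps,-u)$ leaves (\ref{g}) and (\ref{morse}) unchanged, so only even powers occur. The constant term is $1-\alpha$.

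Define $\eta$ by writing the coefficient of $\eps^2$ for $b=0$ as $-c_\alpha F_d'(c_\alpha)\eta$. Adding $\eps^{2i}b_i$ to $b$ multiplies the squared scale of $\cB$ by $1+\eps^{2i+2}b_i(\omega)$, to leading order. This adds $c_\alpha F_d'(c_\alpha)b_i(\omega)$ to the coefficient of $\eps^{2i+2}$ and leaves the earlier coefficients unchanged. The case $i=0$ gives the first assertion. Choosing $b_1,\dots,b_{d-1}$ in turn gives the second. \hfill$\Box$

\subsection*{A.2. Proof of Lemma 3}

Call the given point $\omega_*$. Under (D2), $L=(-f_mI,f_nI)$. With derivatives evaluated at $\omega_*$, put
\[
\tau=\frac{h\sqrt N}{f_n(1-\eps\sigma_q)},\qquad t=\tau e_1,\qquad\zeta=\eps\tau D\nabla\sigma,\qquad\xi=(-h'e_1,he_1).
\]
Direct calculation gives
\[
\vartheta:=\sqrt N\xi+\zeta=L^Tt+\bar\nu,\qquad\bar\nu=(\nu e_1,0).
\]
Also $|\zeta|\asymp h$, since $\sigma_p\neq0$ on $K_0$. Let $\phi_0$ be a fixed smooth density of compact support, and let $\phi$ be the average of its translates by $\pm\zeta/(8|\zeta|^2)$. Then $\phi$ has uniformly bounded support and derivatives, and $\hat\phi(\pm2\zeta)=0$. Consider
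\[
I=\int\Err(\omega_*+\eps Dy)\,\phi(y)e(\vartheta\cdot y)\,dy .
\]
It suffices to bound $|I|$ from below. The constant $1-\alpha$ contributes $O(N^{-k})$, because $|\vartheta|\gtrsim\sqrt N$.

Write $\hat\omega=\omega_*+\eps Dx$, so that $x$ ranges over a translate of $\eps\mathbb Z^\kappa$ and $u=x-y$. By sufficiency, the conditional law of $(\gamma,c)$ given $x$ does not depend on $y$. Let $E_x$ denote expectation under this law. The factor $e(\sqrt N\xi\cdot x)$ is the same for all $x$. Up to this factor and an error $O(N^{-d-2})$,
\[
I=\eps^\kappa\sum_xe(\zeta\cdot x)\,E_x\int_\cB\Gamma_x(w)e(-t\cdot w)\,dw,
\]
where
\[
\Gamma_x(w)=\int_{Lu=w}g(u)\phi(x-u)e(-\bar\nu\cdot u)\,du .
\]
Here $g$ is evaluated at the population $\omega_*+\eps D(x-u)$, and the measure on the fibre includes a constant Jacobian. For bounded $w$, $\|\Gamma_x\|_{C^{k_0}}\lesssim(1+|\nu|)^{k_0}e^{-c|x|^2}$.

Apply (\ref{herz}). By Lemma 1 and (\ref{class}), the support function of $\cB$ at $\pm t$ is
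\[
H_\pm+\zeta\cdot x+O\{\tau\eps^2(1+|x|^2)\},
\]
where $H_\pm$ are non-random and free of $x$. Note that $\tau\eps^2\asymp h\eps$. Up to errors $O\{\eps(1+|x|)\}$, the points $w_\pm$ and the curvatures equal those of the ellipsoid $w^TV(\omega_*)^{-1}w\leq\gamma_0^2c_\alpha$. Call its two points $\pm w_*$.

Now replace $g$ by the normal density $\varphi$ at $\omega_*$, and the sum over $x$ by an integral. The last step costs $O\{\eps(1+|\zeta|)\}$. Altogether,
\[
\tau^{(d+1)/2}I=c'_+I_++c'_-I_-+O\{(1+|\nu|)^{k_0}h\eps\},\qquad|c'_\pm|\asymp1,
\]
where
\begin{align*}
I_+&=\int\!\!\int_{Lu=w_*}\varphi(u)\phi(x-u)e(-\bar\nu\cdot u)\,du\,dx,\\
I_-&=\int\!\!\int_{Lu=-w_*}\varphi(u)\phi(x-u)e(2\zeta\cdot x-\bar\nu\cdot u)\,du\,dx .
\end{align*}
Integrate first in $x$. This gives $I_-=0$, since $\hat\phi(-2\zeta)=0$. It also shows that $I_+$ is the Fourier transform of a Gaussian function on an affine subspace, so $|I_+|\gtrsim e^{-C\nu^2}$. \hfill$\Box$

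\subsection*{A.3. Proof of Theorem 1}

If $\gamma_0\notin[1/2,2]$, then Lemma 1, the central limit theorem and monotonicity in $\gamma$ show that $|\Err|$ is bounded away from zero. So assume $\gamma_0\in[1/2,2]$, and let $Q(\omega)$ be the left side in Lemma 3. By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
\int_{K_0}Q^2\lesssim\|\Err\|_2^2 .
\]
If $m=n$, take $h=h'=1$. Then $\nu=O(1)$ on $K_0$, which proves the last assertion.

In general, let $\partial=\partial/\partial p_1+\partial/\partial q_1$. Since $\sigma^2$ is a strictly concave quadratic in this direction, $-\partial^2\sigma\asymp1$. Hence $-\partial\rho\asymp\eps$ and $-\partial\nu\asymp h$. Put $\lambda_0=\delta_0(\log N)^{1/2}$ for a small constant $\delta_0$. It suffices to prove
\begin{equation}
\int_SQ^2\gtrsim\lambda_0^dN^{-(d+1)} \label{segment}
\end{equation}
for every segment $S\subset K_0$ of a fixed length in the direction $\partial$. By Dirichlet's theorem, each point of the middle third of $S$ has $|\nu|\leq\lambda_0$ for some reduced fraction $h'/h$ with $h\leq\sqrt N/\lambda_0$.

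Suppose first that one of these fractions has $h\leq N^{1/4}$. Then $|\nu|\leq\lambda_0+1$ on a subsegment of length $\gtrsim N^{-1/4}$. For small $\delta_0$, Lemma 3 gives $Q\gtrsim N^{-3(d+1)/8-1/16}$ there. Thus $\int_SQ^2\gtrsim N^{-3(d+1)/4-3/8}$, which is stronger than (\ref{segment}).

Otherwise the middle third is covered by intervals $\{|\nu|\leq\lambda_0\}$ of length $O(\lambda_0/h)=o(1)$. Each lies in $S$ and contains a core $\{|\nu|\leq1\}$ of length $\gtrsim1/h$. Cores of distinct fractions are disjoint, since a common point would give
\[
1\leq|h_1h_2'-h_2h_1'|\leq(h_1+h_2)\eps\leq2/\lambda_0 .
\]
So the cores have total length $\gtrsim1/\lambda_0$. On them $h\eps\leq1/\lambda_0\to0$, and Lemma 3 gives $Q\gtrsim(\lambda_0/N)^{(d+1)/2}$. This proves (\ref{segment}). \hfill$\Box$

\subsection*{A.4. Proof of Theorem 2}

The integer matrices $A$ and $A'$ have rank $d$. So there are integer matrices $G_1,G_2$ and an integer $\mu\geq1$ with $AG_1=A'G_2=\mu I_d$. Put $G=\binom{G_1}{G_2}$ and $G_0=\binom{0}{G_2}$. Then
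\begin{equation}
\eps LG=R^{-1}I_d,\qquad LG_0=\mu f_nI_d,\qquad R=\frac{\sqrt N}{\mu(f_n-f_m)}\asymp\frac N\Lambda. \label{R}
\end{equation}
Take a smooth radial partition of unity $1=\psi_0+\sum_T\psi_T$, where $T=R/2,R,2R,\dots$. Here $\psi_0$ is supported in $|t|\leq R/2$, and the $\psi_T$ are dilates of one function, supported in $T/2\leq|t|\leq2T$. Define
\[
\Phi_0(t)=\eps^\kappa\sum_ug(u)\hat1_{\cB(\hat\omega)}(t)e(t\cdot Lu),\qquad\hat\omega=\omega+\eps Du,
\]
and let $\tilde\Phi_0(t)$ be the corresponding integral over $u$.
\vspace{0.1in}

\noindent\emph{Step 1: low frequencies.} We claim that
\begin{equation}
\tilde\Phi_0(t)=O\{(1+|t|)^{-k}\},\qquad\Phi_0(t)-\tilde\Phi_0(t)=O(N^{-k})\quad(|t|\leq R/2). \label{low}
\end{equation}
Write $\hat1_{\cB(\hat\omega)}(t)$ as an integral over the unit ball by means of $\beta(\hat\omega,y)$, and fix $y$. The phase in $u$ is $t\cdot\{Lu-\beta(\hat\omega,y)\}$. Its gradient is $L^Tt+O(\eps|t|)$ and its higher derivatives are $O(\eps^2|t|)$. Integration by parts gives the first claim.

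For the second, apply Poisson summation. The term $\xi=0$ gives $\tilde\Phi_0$. In the term indexed by $\xi\in\mathbb Z^\kappa$, the linear part of the phase has coefficient
\[
\nu_\xi=L^Tt-\sqrt N\xi+O(\eps|t|),
\]
where the last term does not depend on $\xi$. Since $\eps^2|t|\lesssim1$, the rest of the phase can be absorbed in the amplitude, and the term is $O(|\nu_\xi|^{-k})$. The terms with $|\nu_\xi|\geq N^{1/8}$ are therefore negligible in total, and at most one term remains.

Suppose this term has $\xi\neq0$. Then $|t|\gtrsim\sqrt N$. By (\ref{R}),
\[
\eps G^T\nu_\xi=t/R-G^T\xi+O(|t|/N).
\]
As $|t|/R\leq1/2$, the integer vector $G^T\xi$ must vanish. Hence $|\nu_\xi|\gtrsim\Lambda\eps|t|$, which gives both $|\nu_\xi|\gtrsim\Lambda$ and $\eps^2|t|\lesssim N^{-3/8}$. By Taylor expansion, the amplitude with the nonlinear phase included is then $\varphi$ times a polynomial of bounded degree and coefficients, up to $O(N^{-k})$ in $L^1$. Its Fourier transform at $-\nu_\xi$ is $O(e^{-c\Lambda^2}+N^{-k})$. Choosing $A_0$ large proves (\ref{low}) for any given $k$.

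Fourier inversion gives $\int\tilde\Phi_0=\tilde P$. Hence $\int\psi_0\Phi_0=\tilde P+O(N^{-d-2})$.
\vspace{0.1in}

\noindent\emph{Step 2: a partition of the sample space.} Let $U\subset\mathbb R^\kappa$ be a ball of fixed radius, and let $\lambda=\lceil C_2\Lambda\rceil$ for a large constant $C_2$. Split the lattice of values of $u$ into cosets
\[
\{u_0+\eps Gs+\eps\lambda G_0i:\ s,i\in\mathbb Z^d\}.
\]
A coset meeting $U$ has $\asymp N^{d/2}(\sqrt N/\lambda)^d\asymp R^d$ points in the doubled ball. So $O(N^{\kappa/2}R^{-d})$ cosets meet $U$.

Allowing $s\in\mathbb R^d$ turns a coset into a set that we call its \emph{sheet}. Any two points $u,u'\in U$ of one sheet satisfy
\begin{equation}
\eps|u-u'|\lesssim\Lambda^{-1}|L(u-u')|. \label{sheet}
\end{equation}
Indeed, write $u-u'=\eps Gs+\eps\lambda G_0i$. Then $|s|\lesssim\sqrt N$, and
\[
L(u-u')=s/R+\eps\lambda\mu f_ni,\qquad|s|/R\lesssim\Lambda\eps .
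\]
If $i\neq0$, the choice of $C_2$ gives $|L(u-u')|\geq\Lambda\eps$, while $|u-u'|\lesssim1$. If $i=0$, then $|L(u-u')|=|s|/R$ and $\eps|u-u'|\lesssim|s|/N$. This proves (\ref{sheet}). It also shows that distinct points of a coset in $U$ have $|L(u-u')|\geq1/R$.

In Steps 3 and 4 we split the weight by a smooth partition of unity into pieces supported in such balls. Its Gaussian decay makes the resulting bounds summable, so it suffices to treat one ball.
\vspace{0.1in}

\noindent\emph{Step 3: the uniform bound.} Let $\delta=R^{-2d/(d+1)}$, and let $\chi_0$ be an even smooth density of compact support. The function $1_\cB$ lies between the convolutions of $\delta^{-d}\chi_0(\cdot/\delta)$ with the indicators of $(1\pm C\delta)\cB$. These dilations change $\tilde P$ by $O(\delta)$ and preserve the estimates above. Convolution multiplies $\Phi_0$ by $\hat\chi_0(\delta t)=1+O(\delta|t|)$. Since $g\geq0$, by (\ref{low}) it suffices to prove
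\begin{equation}
\Big|\int\psi_T(t)\hat\chi_0(\delta t)\Phi_0(t)\,dt\Big|\lesssim T^{-(d+1)/2}(T/R)^d(1+\delta T)^{-k}, \label{unif}
\end{equation}
because the sum of the right side over $T$ is $O(R^{-d}\delta^{-(d-1)/2})=O(\delta)$.

The two terms of (\ref{symbol}) give conjugate contributions, so we keep only $J$. Fix a coset and, for each $i$, apply Poisson summation in $s$. This gives integrals over $(s,t)$ with phases
\[
\Theta=t\cdot Lu-H(\hat\omega,t)-j\cdot s,\qquad j\in\mathbb Z^d .
\]
Substitute $s=RT^{-1/2}s'$ and $t=T^{1/2}t'$, with Jacobian $R^d$. In the new variables, the amplitude is $T^{-(d+1)/2}(1+\delta T)^{-k}$ times a function with bounded derivatives. The derivatives of $\Theta$ of order two or more are bounded, and
\begin{align*}
\nabla_{s'}\Theta&=T^{-1/2}\{t-(R/N)G^TD\nabla_\omega H(\hat\omega,t)-Rj\},\\
\nabla_{t'}\Theta&=T^{1/2}\{Lu-\nabla_tH(\hat\omega,t)\}.
\end{align*}
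Integrate by parts repeatedly, using the operator $(1+|\nabla\Theta|^2)^{-1}\{1+(2\pi i)^{-1}\nabla\Theta\cdot\nabla\}$, which fixes $e(\Theta)$. Apart from the factors just extracted, each integral is then bounded by a multiple of $\int(1+|\nabla\Theta|)^{-k}\,ds'dt'$ over the support of the amplitude.

Since $R/N\asymp\Lambda^{-1}$, the Hessian of $\Theta$ has determinant $\pm1+O(\Lambda^{-1})$. Moreover, for fixed $j$, the map $(u,t)\mapsto\nabla\Theta$ is injective for $T/2\leq|t|\leq2T$ and $u$ in the whole part of the sheet inside $U$. To see this, suppose $(u,t)$ and $(\tilde u,\tilde t)$ have the same image. The first component gives $|t-\tilde t|\lesssim T\eps|u-\tilde u|/\Lambda$. The second then gives $|L(u-\tilde u)|\lesssim\eps|u-\tilde u|$. By (\ref{sheet}), $u=\tilde u$, and so $t=\tilde t$.

Taking $\nabla\Theta$ as the variable of integration, we find that the sum over $i$ of the bounding integrals is $O(1)$ for each $j$. For $|j|\geq CT/R$ it is $O\{(R|j|T^{-1/2})^{2d-k}\}$, since $|\nabla\Theta|\gtrsim R|j|T^{-1/2}$. The sum over $i$ and $j$ is thus $O\{(T/R)^d\}$. Multiplying by the Jacobian $R^d$, by $\eps^\kappa$ and by the number of cosets gives (\ref{unif}). This proves the first part of (\ref{upper}).
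\vspace{0.1in}

\noindent\emph{Step 4: the mean square bound at high frequencies.} Let $S_T(\omega)=\int\psi_T\Phi_0$. By Step 1 and Fourier inversion in $L^2$,
\[
\|\mathcal E\|_2\leq\sum_T\|S_T\|_2+O(N^{-d-2}).
\]
Let $K'$ be a concentric ball strictly between $K$ and $K^+$. Then
\[
\|S_T\|_2^2\lesssim\int_{K'}\int_{|y|\leq1}|S_T(\omega_*+\eps Dy)|^2\,dy\,d\omega_* .
\]
Write $\hat\omega=\omega_*+\eps Dx$ and $u=x-y$, and use (\ref{symbol}) as before. Multiply the weight $g$ by a smooth cutoff in $y$ and expand it in a Fourier series in $y$. The coefficients decay rapidly with their index. Each is a function of $x$, supported in $|x|\lesssim\log N$, whose derivatives have Gaussian bounds. By Minkowski's inequality, it suffices to treat one such coefficient $g_1(x)$.

The remaining dependence on $y$ is through $e(-t\cdot Ly)$. Plancherel's theorem in the variable $Ly$ bounds the contribution to $\|S_T\|_2$ by a multiple of
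\begin{equation}
T^{-(d+1)/2}\Big(\int_{K'}\int\psi_T^2|\Phi|^2\,dt\,d\omega_*\Big)^{1/2}, \label{planch}
\end{equation}
where
\[
\Phi(t)=\eps^\kappa\sum_xg_1(x)\mathsf a(\hat\omega,t)e\{t\cdot Lx-H(\hat\omega,t)\}.
\]
Restrict the sum to one coset in one ball, omit $\eps^\kappa$, and expand its square. For a pair $x,x'$, (\ref{sheet}) shows that the linear phase $t\cdot L(x-x')$ dominates the difference of the support functions. The integral over $t$ is therefore $O\{T^d(1+T|L(x-x')|)^{-k}\}$. There are $O(R^d)$ points $Lx$, they are $1/R$-separated, and $T\geq R/2$. So the coset has squared norm $O(R^dT^d)$. Minkowski's inequality over the cosets gives $\int\psi_T^2|\Phi|^2\,dt\lesssim(T/R)^d$. Hence
\begin{equation}
\sum_{T>N}\|S_T\|_2\lesssim\sum_{T>N}T^{-1/2}R^{-d/2}\lesssim N^{-1/2}R^{-d/2}. \label{high}
\end{equation}

\noindent\emph{Step 5: the mean square bound for $T\leq N$.} Here averaging over $\omega_*$ gains a further factor $\Lambda^{-1}$. We write $\omega$ for $\omega_*$ and put
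\[
\varrho(\omega,t)=\eps L^Tt-\eps^2D\nabla_\omega H(\omega,t).
\]
Let $\langle\cdot\rangle$ denote distance to $\mathbb Z^\kappa$. The phase of $\Phi$ has linear part $\sqrt N\varrho\cdot x$ and bounded higher derivatives. Poisson summation thus gives $|\Phi(t)|\lesssim(1+\sqrt N\langle\varrho\rangle)^{-k}$. We claim that, for $1\leq r\lesssim\sqrt N$,
\begin{equation}
\mathrm{vol}\{(\omega,t):\omega\in K',\ T/2\leq|t|\leq2T,\ \langle\varrho\rangle\leq r\eps\}\lesssim r^{\kappa+d+1}(T/R)^d\Lambda^{-1}. \label{vol}
\end{equation}

The equation $G^T\varrho(\omega,t)=j$ reads
\begin{equation}
t-(R/N)G^TD\nabla_\omega H(\omega,t)=Rj. \label{tj}
\end{equation}
Its left side is the identity plus a map with Lipschitz constant $O(\Lambda^{-1})$. So it has a unique solution $t_j(\omega)=Rj+O(R|j|/\Lambda)$. Also $|\varrho(\omega,t)-\varrho(\omega,t')|\asymp\eps|t-t'|$.

Suppose $|\varrho(\omega,t)-\xi|\leq r\eps$ with $\xi\in\mathbb Z^\kappa$, and put $j=G^T\xi$. Then
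\[
|j|\lesssim T/R,\qquad|t-t_j|\lesssim r\eps R,\qquad|\varrho(\omega,t_j)-\xi|\lesssim r/\Lambda .
\]
Given $\omega$ and $j$, there are $O(r^\kappa)$ possible $\xi$, and each confines $t$ to a set of volume $O(r^d)$. To prove (\ref{vol}), it remains to show that for each $j$ that occurs,
\begin{equation}
\mathrm{vol}\{\omega\in K':\langle\varrho(\omega,t_j(\omega))\rangle\leq Cr/\Lambda\}\lesssim r/\Lambda. \label{time}
\end{equation}
This is trivial if $r\gtrsim\Lambda$. That covers $j=0$, which occurs only if $r\gtrsim\sqrt N$.

For $j\neq0$, put $\bar\jmath=j/|j|$ and move $\omega$ along a line with velocity $v=DG\bar\jmath$. The second derivative of $t^TV(\omega)t$ along this line is $-2\mu^2(f_m^3+f_n^3)(t\cdot\bar\jmath)^2$. By (\ref{H}), it follows that $-v^T\nabla^2_\omega H(\omega,t_j)v\asymp R|j|$. Differentiating (\ref{tj}) then gives
\[
|\dot t_j|\asymp-\bar\jmath\cdot\dot t_j\asymp R|j|/\Lambda .
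\]
The curve $\varrho(\omega,t_j(\omega))$ has velocity $\eps L^T\dot t_j+O(\eps^2R|j|)$. Its speed is therefore of order $s_j=\sqrt N|j|/\Lambda^2$, and $s_j\geq1$ by (D3). By (\ref{R}), its component along $G_0\bar\jmath$ is monotone with speed of the same order. The curve comes within unit distance of $O(s_j)$ lattice points, and it spends time $O\{r/(\Lambda s_j)\}$ within $Cr/\Lambda$ of each. Integrating over parallel lines proves (\ref{time}), and hence (\ref{vol}).

Summing (\ref{vol}) over dyadic $r$ bounds the double integral in (\ref{planch}) by $O\{(T/R)^d/\Lambda\}$. Thus
\[
\sum_{T\leq N}\|S_T\|_2\lesssim(\Lambda R)^{-1/2}R^{-d/2}\asymp N^{-1/2}R^{-d/2}.
\]
Together with (\ref{high}) and $R\asymp N/\Lambda$, this proves the second part of (\ref{upper}). \hfill$\Box$

\subsection*{A.5. Proof of Theorem 3}

Part (i) and the two norm bounds in (ii) follow from Lemma 2 and Theorems 1 and 2, with $\Lambda\asymp(\log N)^{1/2}$. For each $N$ there are $O\{(N\log N)^{1/2}\}$ slightly unequal pairs $(m,n)$. If $d\geq5$, then (\ref{upper}) gives $\sum_{m,n}N^4\|\mathcal E\|_2^2<\infty$ over all these pairs. So $N^2\mathcal E(\omega)\to0$ for almost every $\omega$, and Lemma 2 completes the proof of (ii).

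Suppose (iii) fails. By Baire's theorem, there are a constant $B$ and a ball in $K$ such that $|\Err|\leq BN^{-2}$, for all terms of the sequence, on a dense subset of the ball. For each $(m,n)$ there are finitely many possible regions, all convex. So $\Err$ is continuous outside a closed null set, and the bound holds almost everywhere in the ball. For $d\leq3$, this contradicts Theorem 1 applied to that ball. \hfill$\Box$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beran, R., 1988. Prepivoting test statistics: a bootstrap view of asymptotic refinements. J. Amer. Statist. Assoc. 83, 687--697.

Decrouez, G., Hall, P., 2013. Normal approximation and smoothness for sums of means of lattice-valued random variables. Bernoulli 19, 1268--1293.

Decrouez, G., Hall, P., 2014. Split sample methods for constructing confidence intervals for binomial and Poisson parameters. J. R. Stat. Soc. B 76, 949--975.

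DiCiccio, T., Hall, P., Romano, J., 1991. Empirical likelihood is Bartlett-correctable. Ann. Statist. 19, 1053--1061.

Esseen, C.-G., 1945. Fourier analysis of distribution functions. Acta Math. 77, 1--125.

Frydenberg, M., Jensen, J.L., 1989. Is the `improved likelihood ratio statistic' really improved in the discrete case? Biometrika 76, 655--661.

G\"otze, F., Zaitsev, A.Yu., 2014. Explicit rates of approximation in the CLT for quadratic forms. Ann. Probab. 42, 354--397.

Herz, C.S., 1962. Fourier transforms related to convex sets. Ann. of Math. 75, 81--92.

Hlawka, E., 1950. \"Uber Integrale auf konvexen K\"orpern I. Monatsh. Math. 54, 1--36.

H\"ormander, L., 1990. The Analysis of Linear Partial Differential Operators I, 2nd ed. Springer, Berlin.

Jing, B.-Y., 1995. Two-sample empirical likelihood method. Statist. Probab. Lett. 24, 315--319.

Kendall, D.G., 1948. On the number of lattice points inside a random oval. Quart. J. Math. 19, 1--26.

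Klartag, B., Sodin, S., 2012. Variations on the Berry--Esseen theorem. Theory Probab. Appl. 56, 403--419.

Liu, Y., Zou, C., Zhang, R., 2008. Empirical likelihood for the two-sample mean problem. Statist. Probab. Lett. 78, 548--556.

Owen, A.B., 1988. Empirical likelihood ratio confidence intervals for a single functional. Biometrika 75, 237--249.

Owen, A.B., 1990. Empirical likelihood ratio confidence regions. Ann. Statist. 18, 90--120.

Tsao, M., Wu, F., 2013. Empirical likelihood on the full parameter space. Ann. Statist. 41, 2176--2196.

Wu, F., Tsao, M., 2013. Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.

\endgroup
\end{document}
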